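# Optimal Regret of Bayesian Model Averaging in Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Oh (2010) obtained convergence rates for the Bayesian model averaging (BMA) estimator, the median probability model (MPM) estimator and the posterior in regression on $p$ principal components, a fixed number of which are active. We study a finer criterion: the regret against the best permutation equivariant estimator, chosen with knowledge of the true coefficients. With at most $r$ nonzero coefficients of arbitrary size, the minimax regret, in units of $\sigma^2/n$, has exact order

$$r+(\log p)^{1/2}(\log er)^{3/2},\qquad 1\le r\le p .$$

A BMA estimator with estimated prior odds attains this order without knowing $r$. Among estimators that select one model and fit it by least squares, the minimax regret has exact order $r\{\log(ep/r)\}^{1/2}$, and the corresponding MPM estimator attains it. Averaging therefore beats every selection rule in order when $r\to\infty$ and $r/p\to0$. In the setting of Lee and Oh, both estimators and the posterior have the parametric rate even when $p=n$.

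*Key words and phrases:* Bayesian model averaging; median probability model; empirical Bayes; compound decision; minimax regret; sparsity

## 1 Introduction

### 1.1 Motivation

Lee and Oh (2010) considered a climate prediction problem with far more covariates than observations. They regressed the response on all $p\le n$ principal components under a variable selection prior. For a fixed number $r$ of nonzero coefficients, their Theorem 4 bounds the squared error by $O_p(1/n)+O_p(p(\log n)^a/n^{3/2})$, with $a=3/8$ for BMA and the posterior and $a=1/2$ for MPM. Two questions remain. How close can model averaging come to the best performance possible at the true coefficients? Is averaging really better than selection?

Worst-case risk in this problem is well understood. In units of the noise variance, the minimax risk is asymptotic to $2r\log(p/r)$ when $r/p\to0$ [Donoho et al. (1992)]. Variable selection priors attain this order adaptively [Johnstone and Silverman (2004); Castillo and van der Vaart (2012)]. Sharp constants are obtained by Abramovich et al. (2006), Song (2020) and Wakayama (2026), and higher order terms by Guo, Weng and Maleki (2022) and Han (2026). Hard thresholding is minimax even to second order, so these expansions do not separate averaging from selection.

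Compound decision theory instead compares an estimator with an oracle at each parameter value [Hannan and Robbins (1955); Greenshtein and Ritov (2009)]. The closest results are the following.

- Jiang and Zhang (2009) compare an empirical Bayes estimator with the best coordinatewise rule. For bounded means, the root total risks differ by $O((\log p)^{5/2})$.
- Ignatiadis and Kankanala (2026) prove a bound of the same order, again for bounded means, between a Dirichlet process posterior mean and the best permutation equivariant rule.
- Liang and Han (2025) bound the difference between the two oracles by $O(h(\log p)^{3/2})$ for means in $[-h,h]$.
- For means drawn independently from a compactly supported distribution, the optimal total regret has order $(\log p/\log\log p)^2$ [Polyanskiy and Wu (2021); Chen and Wu (2026)].

For fixed $r$, each of these remainders exceeds the entire minimax risk. In this paper we determine the order of the minimax regret at every sparsity level, with no bound on the coefficients.

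### 1.2 PCA Regression

Let $y_n=X_n\beta_n+\epsilon_n$, where $\epsilon_n\sim N(0,\sigma^2I_n)$, $\sigma$ is known, and $X_n$ has rank $p$ and any number of columns. Let the columns of the $n\times p$ matrix $U$ be the normalized principal components. Put $t=U^Ty_n/\sqrt n$ and $\eta=U^TX_n\beta_n/\sqrt n$. Then $t\sim N(\eta,\sigma^2I_p/n)$, and the fitted mean $\hat\mu=\sqrt nU\hat\eta$ satisfies $\|\hat\mu-X_n\beta_n\|^2/n=\|\hat\eta-\eta\|^2$. This is the reduction of Lee and Oh. With $Y=\sqrt n\,t/\sigma$ and $\theta=\sqrt n\,\eta/\sigma$, the model becomes

$$Y=\theta+Z,\qquad Z\sim N(0,I_p). \tag{1}$$

Multiplication by $\sigma^2/n$ converts a risk for $\theta$ into a risk for $\eta$.

An estimator is *equivariant* if permuting the coordinates of $Y$ permutes its coordinates in the same way. Examples are the James–Stein estimator, false discovery rate thresholding, and the BMA and MPM estimators under any exchangeable prior. Define the oracle risk and the regret by

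$$R^*(\theta)=\inf_{\tilde\theta\text{ equivariant}}\mathrm E_\theta\|\tilde\theta-\theta\|^2,\qquad \mathrm{Reg}(\hat\theta,\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2-R^*(\theta).$$

The infimum is taken separately for each $\theta$. The minimax regret is

$$\rho(p,r)=\inf_{\hat\theta}\sup_{\|\theta\|_0\le r}\mathrm{Reg}(\hat\theta,\theta),$$

where $\|\theta\|_0$ counts nonzero coordinates and $\hat\theta$ ranges over all estimators. We write $\rho^{\rm sel}(p,r)$ for the same quantity restricted to *selection estimators*, those with $\hat\theta_i\in\{0,Y_i\}$ for all $i$. The selection may depend on all the data.

Throughout, $c,C>0$ are universal constants that may change from line to line, $p$ exceeds a universal constant, and $1\le r\le p$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We put

$$L=\log p,\qquad \ell=\log(er),\qquad u(y)=p\phi(y),\qquad T=(2L-\log2\pi)^{1/2},$$

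so that $u(T)=1$.

### 1.3 Methodologies and Main Results

We prove that

$$\rho(p,r)\asymp r+(\log p)^{1/2}(\log er)^{3/2},\qquad \rho^{\rm sel}(p,r)\asymp r\{\log(ep/r)\}^{1/2}. \tag{2}$$

The two orders are attained by the BMA and MPM estimators of one empirical Bayes posterior, which does not depend on $r$.

The term $r$ is the cost of estimating the sizes of the signals. The other term in $\rho(p,r)$ comes from observations near $\pm T$, where signal and noise are hard to tell apart. For small $r$, the regret there is controlled by $T$ times a Poisson Kullback–Leibler loss for the intensity of the signals at $\pm T$. Noise hides the signals below $T$, so we estimate this intensity by extrapolating from the observations above $T$.

Several ingredients are borrowed. Estimating inclusion probabilities through a marginal density follows Efron et al. (2001). The extrapolation is a Laguerre series estimator, tuned by a one-sided form of the method of Lepski (1990). The lower bound uses the information identity of Guo, Shamai and Verdú (2005), which Han and Niles-Weed (2024) applied to permutation priors in a minimax risk problem.

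Section 2 contains the lower bounds. Section 3 defines the procedures and gives the upper bounds. Proofs are collected in Section 4.

## 2 Lower Bounds for the Regret

### 2.1 Arbitrary Estimators

**Theorem 1.** We have $\rho(p,r)\ge\max\{r,\ c\sqrt L\,\ell^{3/2}\}$.

**Remark 1.** The regret must diverge even when there is at most one signal. No estimator is uniformly within $O(1/n)$ of the oracle risk for $\eta$ as $p\to\infty$.

### 2.2 Selection Estimators

**Theorem 2.** We have $\rho^{\rm sel}(p,r)\ge c\,r\{\log(ep/r)\}^{1/2}$.

**Remark 2.** The bound covers least squares after any model selection procedure, whether Bayesian, penalized or based on multiple testing.

## 3 Regression Methods with Estimated Prior Odds

### 3.1 The Posterior

Under the prior $p\delta_0+\lambda\,d\theta_i$, the posterior inclusion probability of coordinate $i$ is $\lambda/\{\lambda+u(Y_i)\}$, and an included coefficient has posterior $N(Y_i,1)$. This is the flat slab limit of the prior of Lee and Oh. We estimate the prior odds $\lambda/p$ from the data.

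Let $\mathcal L_j$ be the Laguerre polynomials, orthonormal for the weight $e^{-x}$ on $(0,\infty)$, with $\mathcal L_j(0)=1$. For an integer $N\ge1$ and $\nu>0$, define

$$K_{N,\nu}(x)=\nu e^{-\nu x}\sum_{j=0}^{N-1}\mathcal L_j(\nu x)\,I(x>0),\qquad S^{(i)}_{N,\nu}(y)=\sum_{j\ne i}K_{N,\nu}(Y_j-y).$$

The inclusion probabilities are constructed in three steps.

*Step 1: extrapolation to $T$.* Let $N_i$ be the smallest of $1,2,4,\ldots$ that is at least $\log(e+\#\{j\ne i:Y_j>T\})$. With $\mathcal V_N=\{e^62^h\sqrt N:h=0,1,\ldots\}$, define $\tilde\lambda_i$ by

$$\tilde\lambda_i^{1/2}=\max\Big[N_i^{3/4},\ \max_{\nu\in\mathcal V_{N_i}}\big\{(S^{(i)}_{N_i,\nu}(T))_+^{1/2}-N_i^{1/4}\nu\big\}\Big]. \tag{3}$$

Only finitely many $\nu$ matter, because $|K_{N,\nu}|\le N\nu$.

*Step 2: projection on a confidence interval.* Let $N_0=\lceil L\rceil$ and $\nu_0=e^6\sqrt{N_0}$. For $0\le y\le T$, put $\hat f_i(y)=\max\{u(y),S^{(i)}_{N_0,\nu_0}(y)\}$. Let $\hat\lambda_i(y)$ be the point nearest to $\tilde\lambda_i$ in the interval

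$$J_i(y)=\Big\{\lambda\ge0:\ \big|\sqrt{u(y)+\lambda}-\hat f_i(y)^{1/2}\big|\le L^2\Big\}.$$

*Step 3: inclusion probabilities.* Put $\hat w_i(y)=1$ for $y>T$, and

$$\hat w_i(y)=\frac{\hat\lambda_i(y)}{\hat\lambda_i(y)+u(y)}\,I\{\hat\lambda_i(y)^2\ge u(y)\},\qquad 0\le y\le T .$$

If $Y_i\ge0$, set $\hat w_i=\hat w_i(Y_i)$. If $Y_i<0$, obtain $\hat w_i$ by applying the three steps to $-Y$.

The empirical Bayes posterior is

$$\hat\pi(\cdot\mid Y)=\bigotimes_{i=1}^p\{(1-\hat w_i)\delta_0+\hat w_iN(Y_i,1)\},$$

and its BMA and MPM estimators [Barbieri and Berger (2004)] are

$$\hat\theta^{BMA}_i=\hat w_iY_i,\qquad \hat\theta_i^{MPM}=Y_iI(\hat w_i>1/2).$$

Both are equivariant.

### 3.2 Regret and Convergence Rates

**Theorem 3.** For every $1\le r\le p$ and every $\theta$ with $\|\theta\|_0\le r$, the following hold.

(a) With $\mathcal E=\sqrt L\,\ell^{3/2}+rL^{-1/4}+r^2/p$,

$$\mathrm{Reg}(\hat\theta^{BMA},\theta)\le\big(\sqrt r+C\sqrt{\mathcal E}\big)^2 .$$

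In particular, this regret is at most $C(r+\sqrt L\,\ell^{3/2})$.

(b) $\mathrm{Reg}(\hat\theta^{MPM},\theta)\le Cr\{\log(ep/r)\}^{1/2}$.

(c) $\displaystyle \mathrm E_\theta\int\|\vartheta-\theta\|^2\,\hat\pi(d\vartheta\mid Y)\le R^*(\theta)+Cr\ell\sqrt L$.

**Remark 3.** Theorems 1–3 prove (2), and adaptation to $r$ costs at most a constant factor. For fixed $r$, all three remainders have order $\sqrt{\log p}$, which is optimal by Theorem 1 and Jensen's inequality. We do not claim that (c) is optimal when $r\to\infty$.

**Remark 4.** There is a transition at $r_p=(\log p)^{1/2}(\log\log p)^{3/2}$. If $r/r_p\to0$, then $\rho(p,r)/r\to\infty$. If $r/r_p\to\infty$ and $r/p\to0$, then $\rho(p,r)\sim r$, and BMA attains the constant as well as the order.

**Remark 5.** The oracle risk is a Bayes risk over the permutations of $\theta$, so it never exceeds the minimax risk. Both estimators therefore attain the sharp minimax risk $(2+o(1))r\log(p/r)$ whenever $r/p\to0$. Regret separates them: if also $r\to\infty$, the maximal regret of BMA is $o(\rho^{\rm sel}(p,r))$.

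The exponents $3/8$ and $1/2$ of Lee and Oh do not establish such a separation. The first rests on their Lemma 6(b) and (c), where direct integration gives the powers $1$ and $3$ of the truncation level in place of $1/4$ and $3/4$.

**Remark 6.** The posterior is a plug-in posterior. The odds for coordinate $i$ depend on $Y_i$ through its sign and through Steps 2 and 3. The numerical constants were chosen for the proofs and are not tuned for small samples.

We now return to the case of a fixed number of strong signals.

**Theorem 4.** Suppose that $p\to\infty$, that $\|\theta\|_0=r$ is fixed, and that $\min_{\theta_i\ne0}|\theta_i|-T\to\infty$. Then, with probability tending to one, $\hat w_i=I(\theta_i\ne0)$ for all $i$. Consequently both estimators satisfy $n\|\hat\eta-\eta\|^2/\sigma^2\to\chi^2_r$ in distribution, the posterior mean squared error for $\eta$ is $O_p(1/n)$, and the posterior probability of the true model tends to one in probability.

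**Remark 7.** Since $p\le n$, the signal condition holds when the nonzero $\eta_i$ are bounded away from zero. Theorems 4 and 5 of Lee and Oh give the parametric rate and consistent selection only for $p$ up to roughly $\sqrt n$. Here $p=n$ is allowed.

## 4 Proofs of Main Results

In the *permutation model*, $\Theta$ is a uniformly random permutation of $\theta$ and $Y=\Theta+Z$. The risk of an equivariant estimator is constant over the permutations of $\theta$, and $\mathrm E(\Theta\mid Y)$ is equivariant. Hence $R^*(\theta)$ is the Bayes risk of this model. For any estimator, the average of the regret over the permutations of $\theta$ is

$$\mathrm E\|\hat\theta-\mathrm E(\Theta\mid Y)\|^2. \tag{4}$$

For an equivariant estimator, (4) equals $\mathrm{Reg}(\hat\theta,\theta)$.

### 4.1 Proof of Theorem 1

We denote mutual information by $\mathcal I$, and write $\mathrm{mmse}(\Theta\mid W)=\mathrm E\|\Theta-\mathrm E(\Theta\mid W)\|^2$.

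**Lemma 1.** Let $\xi$ take finitely many values. Suppose that, given $\xi$, the random vector $\Theta$ is bounded and exchangeable, with $\|\Theta\|_0\le r$. Let $Y^s=s\Theta+Z$, with $Z$ independent of $(\xi,\Theta)$. For $0<s_0<s_1$,

$$\mathcal I(\xi;Y^{s_1})-\mathcal I(\xi;Y^{s_0})\le\rho(p,r)\log(s_1/s_0).$$

*Proof.* Given $\xi$, the Bayes estimator is equivariant, so $\mathrm ER^*(s\Theta)\le s^2\,\mathrm{mmse}(\Theta\mid Y^s,\xi)$. Averaging the regret over the law of $s\Theta$ gives

$$\rho(p,r)\ge s^2\{\mathrm{mmse}(\Theta\mid Y^s)-\mathrm{mmse}(\Theta\mid Y^s,\xi)\}.$$

Guo, Shamai and Verdú (2005) proved that $\frac d{ds}\mathcal I(\Theta;Y^s)=s\,\mathrm{mmse}(\Theta\mid Y^s)$ whenever $\mathrm E\|\Theta\|^2<\infty$. Apply this to both terms of $\mathcal I(\xi;Y^s)=\mathcal I(\Theta;Y^s)-\mathcal I(\Theta;Y^s\mid\xi)$. The derivative of $\mathcal I(\xi;Y^s)$ is then at most $\rho(p,r)/s$, and we integrate. □

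**Lemma 2.** Let $r\le p/2$ and $0<b<T$. Place $r$ given means, each of absolute value at most $T-b$, at uniformly random distinct positions, and set the other means to zero. The law of $Y$ is within total variation distance $re^{-b^2/4}$ of $N(0,I_p)$.

*Proof.* Replace the means by zero one at a time. Given the positions of the other remaining means, a mean $\mu$ is uniformly located among $m\ge p/2$ positions. By symmetry take $\mu\ge0$. The likelihood ratio for this step is $m^{-1}\sum_{j\le m}e^{\mu Z_j-\mu^2/2}$.

The part of this average with $Z_j>\mu+b$ has expectation $\bar\Phi(b)$. The other part has variance at most

$$m^{-1}e^{\mu(\mu+b)-\mu^2/2}\le 2p^{-1}e^{(T^2-b^2)/2}\le e^{-b^2/2}.$$

Each step therefore costs at most $\bar\Phi(b)+e^{-b^2/4}/2\le e^{-b^2/4}$. □

*Proof of Theorem 1.* First take $\theta_j=jA+a_j$ for $j\le r$, with $|a_j|\le B$, and $\theta_j=0$ otherwise. The equivariant rule that rounds each observation to the nearest coordinate value of $\theta$ has risk tending to zero as $A\to\infty$, uniformly in the $a_j$. So $\rho(p,r)$ is at least the minimax risk for a normal mean in $[-B,B]^r$. Letting $B\to\infty$ gives $\rho(p,r)\ge r$.

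If $r>L$, then $\sqrt L\ell^{3/2}\le Cr$ and we are done. Since $\rho(p,r)$ is nondecreasing in $r$, it remains to treat $r=1$ and $r_0\le r\le L$, where $r_0$ is a large universal constant.

For $r=1$, let $\xi$ be a uniform sign, and let $\Theta$ have the entry $\xi T$ at a uniform position.

For $r\ge r_0$, put $d=\lfloor\ell/10\rfloor$, $Q=\lfloor r^{1/4}\rfloor$ and $\omega_m=\pi m/\sqrt\ell$. Let $\xi$ be uniform on $\{1,\ldots,Q\}^d$. Given $\xi$, draw $a_1,\ldots,a_r$ independently from the density

$$\frac1{\sqrt\ell}\Big\{1+\sum_{m=1}^d\frac{\xi_m}{dQ}\cos(\omega_ma)\Big\},\qquad 0\le a\le\sqrt\ell .$$

Let $\Theta$ have the entries $T+a_j$ at uniformly random distinct positions.

In both cases the other entries are zero, and the entropy $H$ of $\xi$ satisfies $H\ge\max(\log2,c\ell^2)$. Set

$$s_0=1-6\sqrt\ell/T,\qquad s_1=1+6\sqrt\ell/T,\qquad\delta=0.01 .$$

Since $r\le L$ and $p$ is large, $s_0\ge1/2$. Let $h_2$ denote the binary entropy function.

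At $s_0$, all means have absolute value at most $T-5\sqrt\ell$. By Lemma 2, we can couple $Y^{s_0}$ with a vector $Y'$ independent of $\xi$ so that $P(Y^{s_0}\ne Y')\le\delta$. Apply the chain rule to $Y'$, the indicator of disagreement and $Y^{s_0}$, in that order. This gives

$$\mathcal I(\xi;Y^{s_0})\le h_2(\delta)+\delta H .$$

At $s_1$, the set $\{i:|Y_i^{s_1}|>T\}$ is the support of $\Theta$, with the correct signs, except with probability at most $r\bar\Phi(6\sqrt\ell)+2/T\le\delta/2$. For $r=1$ this recovers $\xi$. For $r\ge r_0$, let $X_1,\ldots,X_r$ be the observations on the support. Given $\xi$, the statistic

$$\frac{e^{\omega_m^2/(2s_1^2)}}r\sum_{j=1}^r\cos\{\omega_m(X_j/s_1-T)\}$$

has mean $\xi_m/(2dQ)$ and variance at most $e^{\omega_m^2}/r\le(er)^{1/10}/r$. By Chebyshev's inequality, rounding recovers all the $\xi_m$ except with probability at most $16d^3Q^2(er)^{1/10}/r$. This is at most $\delta/2$ if $r_0$ is large. In both cases, Fano's inequality gives

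$$\mathcal I(\xi;Y^{s_1})\ge(1-\delta)H-h_2(\delta).$$

The information thus increases by at least $H/2$, while $\log(s_1/s_0)\le C\sqrt\ell/T$. Lemma 1 yields $\rho(p,r)\ge cT\ell^{3/2}$. □

### 4.2 Proof of Theorem 2

Fix $\theta$ with $\|\theta\|_0\le r$. Let $\mathcal S$ be its support and $k=p-|\mathcal S|$. For the rest of the paper, put

$$\phi_j(y)=\phi(y-\theta_j),\qquad g=\sum_{j\in\mathcal S}\phi_j,\qquad v=k\phi,\qquad f=v+g,\qquad w=g/f .$$

Note that $g\le r$. Splitting the sums at $|y-\theta_j|=2\sqrt\ell$ and using $r\phi(2\sqrt\ell)\le1$, we obtain

$$|g'|\le2\sqrt\ell\,(1+g),\qquad\sum_{j\in\mathcal S}\phi_j(y)e^{|y-\theta_j|/\sqrt\ell}\le e^2\{1+g(y)\}. \tag{5}$$

We often use the elementary facts

$$y\,dy=-\frac{du}u=-\frac{dv}v,\qquad\int_a^\infty y^2\phi(y)\,dy\le2a\phi(a)\quad(a\ge1), \tag{6}$$

where the formula in $v$ is needed only when $k\ge1$.

In the permutation model, let $B_i=I(\Theta_i\ne0)$ and $\tilde w_i=\mathrm E(B_i\mid Y)$. Each $Y_i$ has density $f/p$, and $\mathrm E(B_i\mid Y_i)=w(Y_i)$. Define

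$$\gamma(y)=f(y)\,\mathrm E\big[\{\tilde w_1-w(y)\}^2\mid Y_1=y\big].$$

The next lemma limits what the oracle learns about one coordinate from the others.

**Lemma 3.** We have $\gamma\le\min\{v,\ C\sqrt\ell\,(1+g)/f\}$, and

$$\sum_i\mathrm E\,Y_i^2\{\tilde w_i-w(Y_i)\}^2=\int y^2\gamma(y)\,dy\le CT\ell^{3/2}.$$

*Proof.* If $k=0$ or $k=p$, then $\gamma=0$. In general $\gamma\le fw(1-w)\le v$.

By symmetry, fix $y\ge0$. Below, $f,g,v$ without arguments are evaluated at $y$. For $j\in\mathcal S$, let $\mathrm E_j$ denote expectation for independent $X_l\sim N(\theta_l,1)$, $l\ne j$. Let $\mathrm E_0$ be the same with one index outside $\mathcal S$ omitted. Given $Y_1=y$, the variable $\psi=\tilde w_1-w(y)$ is a bounded symmetric function of the other $p-1$ observations. From the definition of $\gamma$, and from $\gamma(y)=f\,\mathrm E[\{B_1-w(y)\}\psi\mid Y_1=y]$, we get

$$\gamma(y)=v\,\mathrm E_0\psi^2+\sum_{j\in\mathcal S}\phi_j(y)\mathrm E_j\psi^2=\frac vf\sum_{j\in\mathcal S}\phi_j(y)(\mathrm E_j\psi-\mathrm E_0\psi). \tag{7}$$

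Let $\chi$ be the uniform density on $[y-\ell^{-1/2},y]$, and put

$$A=\frac1k\sum_{l\notin\mathcal S}\frac{\chi(X_l)}{\phi(X_l)}-1,\qquad A_j=\frac{\chi(X_j)}{\phi_j(X_j)}-1 .$$

Consider a sample made of $k-1$ null observations, all signal observations except the $j$th, and one draw from $\chi$. By symmetry of $\psi$, its expectation for this sample equals both $\mathrm E_j\{\psi(1+A)\}$ and $\mathrm E_0\{\psi(1+A_j)\}$. Substituting in the last expression of (7),

$$\gamma(y)=v\,\mathrm E_0\Big\{\psi\sum_{j\in\mathcal S}\frac{\phi_j(y)}fA_j\Big\}-\sum_{j\in\mathcal S}\phi_j(y)\,\mathrm E_j\Big(\psi\,\frac vfA\Big).$$

The $A_j$ are independent and centered, and $A$ is an average of $k$ independent centered variables. The Cauchy–Schwarz inequality and the first expression in (7) give

$$\gamma(y)\le\frac v{f^2}\sum_{j\in\mathcal S}\phi_j(y)^2\int\frac{\chi(x)^2}{\phi_j(x)}dx+\frac{gv^2}{f^2}\int\frac{\chi(x)^2}{v(x)}dx .$$

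On the support of $\chi$, we have $\chi=\sqrt\ell$, $v(y)/v(x)\le e^{1/2}$ and $\phi_j(y)/\phi_j(x)\le e^{1/2+|y-\theta_j|/\sqrt\ell}$. The pointwise bound now follows from (5).

Where $v\ge1$, we have $|y|\le T$ and $\gamma\le C\sqrt\ell\min(1,2r/v)$. By (6), this region contributes at most $CT\ell^{3/2}$ to the integral. Where $v<1$, the bound $\gamma\le v\le u$ and (6) give a contribution of at most $CT$. □

*Proof of Theorem 2.* If $r$ is below a universal constant or $r>p/3$, the result follows from Theorem 1. Otherwise, let $\theta$ have $r$ coordinates equal to $\mu=[2\log\{(p-r)/r\}]^{1/2}\ge1$, and the rest zero. Then $\mathrm E(\Theta_i\mid Y)=\mu\tilde w_i$ and $g(y)/v(y)=e^{\mu(y-\mu)}$.

On $[\mu,\mu+1/\mu]$ we have $\min(w,1-w)\ge1/4$ and $f\ge r\phi(1)\ge1$. When $Y_i$ lies in this interval, any selection estimator satisfies

$$(\hat\theta_i-\mu\tilde w_i)^2\ge\mu^2\min(\tilde w_i,1-\tilde w_i)^2\ge\mu^2\big[1/32-\{\tilde w_i-w(Y_i)\}^2\big].$$

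By (4) and Lemma 3, its maximal regret is at least

$$\mu^2\int_\mu^{\mu+1/\mu}(f/32-\gamma)\ge\mu\{r\phi(1)/32-C\sqrt\ell\}\ge cr\{\log(ep/r)\}^{1/2}.\qquad\square$$

### 4.3 Proofs of Theorems 3 and 4

In Lemmas 4–6, expectations refer to model (1) with $\theta$ fixed. Write

$$S_{N,\nu}(y)=\sum_{j=1}^pK_{N,\nu}(Y_j-y),\qquad m(y)=\sum_{j=1}^p\bar\Phi(y-\theta_j).$$

**Lemma 4.** Let $\nu\ge e^6\sqrt N$, $S=S_{N,\nu}(y)$ and $\varepsilon=e^{-2N}m(y)$.

(a) $|K_{N,\nu}|\le N\nu$ and $\mathrm{Var}\,S\le N\nu\{f(y)+\varepsilon\}$.

(b) $|\mathrm ES-f(y)|\le pe^{-6N}$ and $\mathrm ES\le f(y)+\varepsilon$.

(c) If $y=T$ and also $\nu\ge e^6\sqrt\ell$, then $\mathrm ES\ge(1-e^{-2N})f(T)-\varepsilon-4\sqrt N$.

*Proof.* Write $K=K_{N,\nu}$ and $b_j=y-\theta_j$. We use three classical facts [Szegő (1975)]:

- $|\mathcal L_j(x)|\le e^{x/2}$ for $x\ge0$.
- $\int_0^\infty e^{-sx}\mathcal L_j(x)\,dx=(s-1)^j/s^{j+1}$ for $\mathrm{Re}\,s>0$.
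- The monic Hermite polynomial $\mathrm{He}_N=(-1)^N\phi^{(N)}/\phi$ has real zeros, symmetric about the origin and contained in $(-2\sqrt N,2\sqrt N)$.

(a) The first fact gives $|K|\le N\nu$. Orthonormality gives $\int K(x)^2e^{\nu x}dx=N\nu$, and hence $\int|K|\le\sqrt N$.

Let $x\ge0$. If $b_j\ge-\nu$, then $\phi(x+b_j)\le e^{\nu x}\phi(b_j)$. If $b_j<-\nu$, then $\phi(x+b_j)\le e^{\nu x-\nu^2/2}$, and there are at most $2m(y)$ such indices. Thus $f(y+x)\le e^{\nu x}\{f(y)+\varepsilon\}$. Now use $\mathrm{Var}\,S\le\int K(x)^2f(y+x)\,dx$.

(b) We have $f(y)-\mathrm ES=\sum_j\Delta(b_j)$, where $\Delta(b)=\phi(b)-\int K(x)\phi(x+b)\,dx$. The second fact gives

$$\int K(x)e^{\mathrm i\omega x}dx=1-\Big(\frac{-\mathrm i\omega}{\nu-\mathrm i\omega}\Big)^N .$$

By Fourier inversion,

$$\Delta(b)=\nu^{-N}\,\mathrm E\{(\mathrm{He}_N\phi)(b+\Gamma)\},$$

where $\Gamma$ is gamma distributed with shape $N$ and rate $\nu$. Fourier inversion also gives $\|\phi^{(N)}\|_\infty\le\mathrm E|Z_1|^N\le N^{N/2}$. Hence $|\Delta|\le e^{-6N}$, which is the first assertion.

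The inequality $\bar\Phi(z)\ge z\phi(z)/(1+z^2)$ gives $\bar\Phi(2\sqrt N)\ge e^{-4N}$. For $z\ge2\sqrt N$, the third fact gives $0\le\mathrm{He}_N(z)\le z^N$, and $z^N\phi(z)$ is decreasing there. Therefore

$$\begin{aligned}|\Delta(b)|&\le e^{-2N}\bar\Phi(b)&&(b<2\sqrt N),\\ 0\le\Delta(b)&\le(b/\nu)^N\phi(b)&&(b\ge2\sqrt N).\end{aligned} \tag{8}$$

Summing over $j$ proves the second assertion.

(c) By (8), the indices with $b_j<2\sqrt N$ contribute at most $\varepsilon$ to $\sum_j\Delta(b_j)$. Those with $2\sqrt N\le b_j\le2\sqrt\ell$ contribute at most $e^{-2N}f(T)$. For the others, $\Delta(b_j)\le(1+\int|K|)\phi(b_j)\le2\sqrt N\phi(b_j)$, and their values $\phi(b_j)$ sum to at most $v(T)+r\phi(2\sqrt\ell)\le2$. □

Put $G=1+g(T)$, so that $G-1\le f(T)\le G\le2r$. Let $D(\lambda)=G\log(G/\lambda)-G+\lambda$.

**Lemma 5.** We have $\mathrm E\max_iD(\tilde\lambda_i)^2\le C\ell^3$. Consequently $\mathrm E\max_i\tilde\lambda_i^2\le Cr^2$.

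*Proof.* Let $M=\#\{j:Y_j>T\}$ and $m=\mathrm EM=m(T)\le r+1$. Put

$$\varepsilon_N=e^{-2N}m,\qquad\bar N=2\log(e+M),\qquad V=\frac{m+G}{(1+M)^2}.$$

For every $i$, we have $N_i\le\bar N$ and $\varepsilon_{N_i}+e^{-2N_i}G\le V$. Markov's inequality gives

$$P(\bar N\ge x)\le2e^{\ell-x/2}. \tag{9}$$

By (5), $1+m\ge\int_T^{T+1/\sqrt\ell}(1+g)\ge e^{-2}G/\sqrt\ell$. Hence $V\le C\sqrt\ell(1+m)/(1+M)$. The Chernoff bound $P(M\le m/2)\le e^{-m/8}$ then yields $\mathrm EV^3\le C\ell^{3/2}$.

Fix a power of two $N$ and $\nu\in\mathcal V_N$. All kernel sums in this proof are evaluated at $T$. Let $\zeta=\zeta_{N,\nu}$ be the smallest $z\ge1$ such that

$$|S_{N,\nu}-\mathrm ES_{N,\nu}|\le\{2N\nu z(G+\varepsilon_N)\}^{1/2}+N\nu z .$$

Bernstein's inequality and Lemma 4(a) give $P(\zeta>z)\le2e^{-z}$ for $z\ge1$. Deleting one observation changes the sum by at most $N\nu$. By Lemma 4(b), for all $i$,

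$$(S^{(i)}_{N,\nu})_+^{1/2}\le\sqrt G+\sqrt{\varepsilon_N}+\sqrt{2N\nu\zeta}. \tag{10}$$

Let $\nu^*$ be the smallest member of $\mathcal V_N$ that is at least $e^6\sqrt\ell$. Then $\nu^*\le C\sqrt{\ell+N}$. Writing $\zeta^*=\zeta_{N,\nu^*}$, Lemma 4(c) gives

$$G-S^{(i)}_{N,\nu^*}\le\sqrt{2N\nu^*\zeta^*G}+C(N\nu^*\zeta^*+\varepsilon_N+e^{-2N}G).$$

For $a,b\ge0$, the inequality $G-S\le\sqrt{aG}+b$ implies $\sqrt G-\sqrt{S_+}\le\sqrt a+\sqrt b$. Thus

$$\sqrt G-(S^{(i)}_{N,\nu^*})_+^{1/2}\le C(N\nu^*\zeta^*+\varepsilon_N+e^{-2N}G)^{1/2}. \tag{11}$$

For $\nu=e^62^h\sqrt N$, write $\zeta_h=\zeta_{N,\nu}$. The quantity $\sqrt{2N\nu\zeta_h}-N^{1/4}\nu$ is positive only if $2\zeta_h>e^62^h$, and is then at most $2N^{3/4}\zeta_h$. Put

$$U_N=\sqrt{\zeta^*}+\sum_{h\ge0}\zeta_hI(\zeta_h>2^h).$$

By Minkowski's inequality, $\mathrm EU_N^{12}\le C$. Combining (3), (10) and (11), we find that on $\{N_i=N\}$

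$$H_i:=N^{-1/4}\big|\tilde\lambda_i^{1/2}-\sqrt G\big|\le C\Big[\sqrt{\ell+N}+\sqrt V+\{N(\ell+N)\}^{1/4}U_N\Big].$$

With $x=\sqrt{G/\lambda}$, the inequality $\log x\le x-1$ gives

$$D(\lambda)\le\lambda(x-1)^2(2x+1)\le3(\sqrt\lambda-\sqrt G)^2+2|\sqrt\lambda-\sqrt G|^3/\sqrt\lambda .$$

Since $\tilde\lambda_i\ge N_i^{3/2}$, it follows that $D(\tilde\lambda_i)\le3N_i^{3/2}+5H_i^3$. Therefore

$$\max_iD(\tilde\lambda_i)\le C\Big[(\ell+\bar N)^{3/2}+V^{3/2}+\sum_{N=1,2,4,\ldots}\{N(\ell+N)\}^{3/4}U_N^3I(N\le\bar N)\Big].$$

The first two terms have $L_2$ norm at most $C\ell^{3/2}$. By Hölder's inequality and (9), the $L_2$ norm of the sum is at most

$$C\sum_{N=1,2,4,\ldots}\{N(\ell+N)\}^{3/4}\min\{1,e^{\ell/4-N/8}\}\le C\ell^{3/2}.$$

This proves the first assertion. The second follows from $D(\lambda)\ge\lambda/2-G\log2$ and $\ell^{3/2}\le Cr$. □

**Lemma 6.** We have $\sum_i\mathrm E\,Y_i^2\{\hat w_i-w(Y_i)\}^2\le C\mathcal E$.

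*Proof.* Since $f(1-w)^2\le u$, the observations with $|Y_i|>T$ contribute at most $CT$. By symmetry, it suffices to consider $0\le Y_i\le T$. The random function $\hat w_i(\cdot)$ is independent of $Y_i$, so these observations contribute at most

$$\int_0^Ty^2f(y)\,\mathrm E\max_i\{\hat w_i(y)-w(y)\}^2dy. \tag{12}$$

Put $F=u+g$, so that $0\le F-f\le r\phi$. With all functions evaluated at $y$, define

$$d_y(\lambda)=F\Big(\frac\lambda{u+\lambda}-\frac gF\Big)^2=\frac{u^2(\lambda-g)^2}{(u+\lambda)^2F}\le4\big(\sqrt{u+\lambda}-\sqrt F\big)^2. \tag{13}$$

*Reduction to $d_y$.* We have $f(g/F-w)^2\le(F-f)^2/u\le r^2\phi/p$.

Next suppose that $\lambda^2<u$, so that Step 3 replaces $\lambda/(u+\lambda)$ by zero. If $g/F\ge\frac32\lambda/(u+\lambda)$, then $g^2/F\le9d_y(\lambda)$. Otherwise $g/F<\frac32(1+\sqrt u)^{-1}\le\frac34$, so $F\le4u$ and $g^2/F\le9$. Also $g^2/F\le r^2/u$. Hence, in all cases,

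$$f\{\hat w_i(y)-w\}^2\le C\big\{d_y(\hat\lambda_i(y))+\min(1,r^2/u)+r^2\phi/p\big\}.$$

By (6), the last two terms contribute at most $C(T\ell+r^2/p)$ to (12).

*The confidence interval.* Fix $y\in[0,T]$. By Lemma 4(a), (b) and Bernstein's inequality, there is an event $\Omega_y$ of probability at least $1-2p^{-2}$ on which

$$\max_i|S^{(i)}_{N_0,\nu_0}(y)-f|\le C\{L^{5/4}\sqrt{1+f}+L^{5/2}\}.$$

Since $u\ge1$, on this event

$$\max_i\big|\hat f_i(y)^{1/2}-\sqrt{f\vee u}\big|\le CL^{5/4},\qquad 0\le\sqrt F-\sqrt{f\vee u}\le r\sqrt u/p. \tag{14}$$

As $f\le p$, the complements of the events $\Omega_y$ contribute at most $CT^3/p$ to (12).

*The case $r>L^6$.* By (13) and (14), on $\Omega_y$ we have $d_y(\hat\lambda_i(y))\le C(L^4+r^2\phi/p)$. The contribution to (12) is at most $C(L^{11/2}+r^2/p)\le C\mathcal E$.

*The case $r\le L^6$.* Now (14) shows that $g(y)\in J_i(y)$ on $\Omega_y$. Then $\hat\lambda_i(y)$ lies between $\tilde\lambda_i$ and $g(y)$, so

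$$d_y(\hat\lambda_i(y))\le d_y(\tilde\lambda_i)\le2F\Big(\frac{\tilde\lambda_i}{u+\tilde\lambda_i}-\frac G{u+G}\Big)^2+2d_y(G). \tag{15}$$

Let $\mathcal Z=\{y\in[0,T]:u(y)\le e^{2\ell}\}$. On $\mathcal Z$ we have $T-y\le4\ell/T$. Since $\ell\le C\log L$, (5) gives

$$|1+g(y)-G|\le CG\ell^{3/2}/T\le G,\qquad y\in\mathcal Z .$$

Elsewhere on $[0,T]$ we have $g\le r\le u$. Thus $F\le2(u+G)$ throughout $[0,T]$. By (6) and partial fractions, for every $\lambda>0$,

$$\int_0^Ty^2F\Big(\frac\lambda{u+\lambda}-\frac G{u+G}\Big)^2dy\le2T\int_0^\infty\frac{x(\lambda-G)^2}{(x+\lambda)^2(x+G)}dx=2TD(\lambda).$$

The maximum over $i$ of the first term on the right of (15) is attained at the largest or the smallest $\tilde\lambda_i$. By Lemma 5, this term contributes at most $CT\ell^{3/2}$.

Finally, $d_y(G)\le(G-g)^2/(u+G)$. This is at most $C(1/u+r\ell^3/T^2)$ on $\mathcal Z$, and at most $4r^2/u$ elsewhere on $[0,T]$. By (6),

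$$\int_0^Ty^2d_y(G)\,dy\le C(T+r\ell^4/T)\le C(T+rL^{-1/4}).\qquad\square$$

*Proof of Theorem 3.* In the permutation model, $\Theta_i=B_i(Y_i-Z_i)$. Hence

$$\mathrm E(\Theta_i\mid Y)=\tilde w_iY_i-\mathrm E(B_iZ_i\mid Y),\qquad\sum_i\mathrm E\big[\{\mathrm E(B_iZ_i\mid Y)\}^2\big]\le\sum_i\mathrm E(B_iZ_i^2)\le r .$$

Let $\hat\theta_i=a_i(Y)Y_i$ be any equivariant estimator. By (4), Lemma 3 and Minkowski's inequality,

$$\mathrm{Reg}(\hat\theta,\theta)^{1/2}\le\sqrt r+(CT\ell^{3/2})^{1/2}+\Big[\sum_i\mathrm E\,Y_i^2\{a_i-w(Y_i)\}^2\Big]^{1/2}. \tag{16}$$

By equivariance, the last sum has the same value in the permutation model and in model (1).

(a) Take $a_i=\hat w_i$ in (16) and apply Lemma 6.

(b) For $a,w\in[0,1]$,

$$|I(a>1/2)-w|\le\min(w,1-w)+2|a-w| .$$

Also $f\min(w,1-w)^2\le\min(v,r^2/v)$, and the left side vanishes if $k=0$. Let $\tau=\{2\log(ep/r)\}^{1/2}$. Splitting the integral at $|y|=\tau$ and using (6),

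$$\int y^2f\min(w,1-w)^2dy\le2\tau\int_0^\infty\min(x,r^2/x)\frac{dx}x+4\tau u(\tau)\le Cr\tau .$$

By (16) and Lemma 6, the regret is at most $C(r+\mathcal E+r\tau)$. Since $L\le\ell\log(ep/r)$ and $\ell^2\le Cr$, we have $\mathcal E\le Cr\tau$.

(c) The left side is the risk of BMA plus

$$\sum_i\mathrm E\{\hat w_i+\hat w_i(1-\hat w_i)Y_i^2\}.$$

The observations with $|Y_i|>T$ contribute at most $r+2$ to this sum.

Let $\Lambda=\max(r,\max_i\tilde\lambda_i)$ and $0\le y\le T$. For every $r$, (14) shows that on $\Omega_y$ the left endpoint of $J_i(y)$ is at most $g(y)$. On this event $\hat\lambda_i(y)\le\Lambda$, and hence

$$f(y)\hat w_i(y)\le2\Lambda\,I\{u(y)\le\Lambda^2\}.$$

Arguing as for (12) and using (6), the observations in $[0,T]$ contribute at most $C+C\,\mathrm E\{\Lambda(1+T\log\Lambda)\}$. Since $\Lambda\log\Lambda\le\Lambda\log r+\Lambda^2/r$, Lemma 5 bounds this by $Cr\ell T$. The interval $[-T,0]$ is treated in the same way, and (a) finishes the proof. □

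*Proof of Theorem 4.* With probability tending to one, $|Y_i|>T$, and so $\hat w_i=1$, for all $i\in\mathcal S$.

Put $R=T^{1/3}$, which eventually exceeds $r$. The expected number of $i\notin\mathcal S$ with $u(Y_i)\le R^2$ is $O(R^2/T)\to0$. Consider any other $i\notin\mathcal S$ with $Y_i\ge0$. If $\hat w_i>0$, then $\hat\lambda_i(Y_i)>R$. This requires either that $\tilde\lambda_i>R$ or that the left endpoint of $J_i(Y_i)$ exceeds $g(Y_i)$.

By Lemma 5, the first event occurs for some $i$ with probability $O(R^{-2})$. By (14) and the independence of $J_i(\cdot)$ and $Y_i$, the second has probability at most $2p^{-2}$ for each $i$. Negative observations are handled by symmetry.

Thus $\hat w_i=I(i\in\mathcal S)$ for all $i$ with probability tending to one. On this event both estimators have loss $\sum_{i\in\mathcal S}Z_i^2$, the posterior mean squared error is $r+\sum_{i\in\mathcal S}Z_i^2$, and the true model has posterior probability one. Multiplying the losses by $\sigma^2/n$ gives the statements for $\eta$. □
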